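# The Cost of Factoring in the Reduction of Second-Order Horn Fragments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many factoring steps are needed to derive the clauses of a fragment of function-free second-order definite logic from a finite subset of that fragment. We count the steps of tree-like derivations, in the worst case over clauses with $n$ body literals of arity at most $a$, for fixed $a\ge2$. For both the connected and the 2-connected fragment the answer is $(a-1+o(1))n$. If all factoring is deferred until the resolution steps are over, the answer is unchanged for the connected fragment but becomes $\bigl(2(a-1)-\frac1{a-1}+o(1)\bigr)n$ for the 2-connected one. We also show that, modulo variable unification, the answer for the dyadic 2-connected fragment is $(\frac13+o(1))n$.

## 1 Introduction

Derivation reduction looks for a finite subset of a set of clauses from which the rest can be derived. Whether such a subset exists depends on the inference rules. For instance, consider the clause

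$$P_0(x_1,x_2)\leftarrow P_1(x_1,x_3),P_2(x_1,x_4),P_3(x_2,x_3),P_4(x_2,x_4),P_5(x_3,x_4).$$

It is *2-connected*: it is connected and each term variable occurs in at least two literals. Tourret and Cropper [11] showed that SLD-resolution cannot derive it from shorter 2-connected dyadic clauses, and that there are arbitrarily long clauses with this property. They also showed that the obstacle disappears with *factoring*, the rule that unifies two literals of a clause and merges them. With factoring, clauses with at most two body literals generate the dyadic 2-connected fragment.

The clause above needs only one factoring step. This suggests a quantitative question: *how much factoring does a fragment need?* The number of steps might be bounded, or it might become negligible when the finite set of starting clauses is large enough. We show that it is linear in the size of the clause, and we find the best constant for every arity $a\geq 2$.

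### 1.1 Motivation

Second-order Horn clauses serve as templates in Inductive Logic Programming (ILP), where long clauses are built from short templates by SLD-resolution [4,6]. A simple way to reach the missing clauses is to derive a longer clause and then merge some of its literals. We call this *deferred* factoring. Each step removes one literal, so the number of steps is exactly the excess length of the clause that SLD-resolution has to produce.

One can instead merge literals in the course of the derivation. Our results compare the two options. For dyadic clauses they have the same asymptotic worst-case cost. For triadic 2-connected clauses and 2-connected templates, deferring raises the cost from $2$ to $3.5$ steps per literal, and no finite choice of templates avoids this increase.

### 1.2 Contributions

Let $a\ge2$ bound the arity and let $n$ be the body size. All clauses are definite and function-free, all derivations are trees, and all lower bounds are for the worst case.

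- We define the factoring cost of a clause and the factoring rate of a fragment (Sect. 3).
- We show that $(a-1)n$ deferred factorings suffice for connected clauses, and that $(a-1-o(1))n$ factorings are necessary from any finite theory (Sect. 4).
- We show that $(a-1)n+a$ factorings suffice for 2-connected clauses, which is again asymptotically optimal (Sect. 5).
- We show that deferring changes the constant for 2-connected clauses to exactly $2(a-1)-\frac1{a-1}$. The lower bound holds for every finite theory of 2-connected clauses, whatever their arities (Sect. 6).
- We extend the study to derivations modulo variable unification, the convention of [11]. The constant for the dyadic 2-connected fragment is then $\frac13$. For $a\ge3$ we only bound the deferred cost, between $(1-\frac1{a-1}-o(1))n$ and $n+2a$ (Sect. 7).

Every upper bound starts from the clauses of the fragment that have at most two body literals.

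## 2 Related Work

**Derivation Reduction.** Cropper and Muggleton [4] reduced sets of templates by entailment. Derivation reduction was introduced in [5]. The closest work is [11], which proves, modulo variable unification, that connected clauses reduce to body size two under SLD-resolution, and that dyadic 2-connected clauses do so once factoring is added. It leaves open the 2-connected fragments of higher arity. The later article [6] drops the unification convention. It shows that the dyadic connected fragment then has no finite SLD-reduction, and that body size $a^2+a-2$ is insufficient in arity $a$. These works ask whether a reduction exists, and do not count factoring steps.

**Gluing Graphs from Walks.** Fijavž, Pisanski and Rus [8] use one-face embeddings to show that every connected graph is obtained from a closed walk traversing each edge twice, by gluing the two copies of each edge. This is a graph analogue of our deferred upper bound for $a=2$. The constant $\frac13$ also has an analogue: a connected bridgeless graph can be made Eulerian by duplicating at most a third of its edges [2]. Our proofs use neither result.

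**Full Degree Vertices.** In a spanning tree of an $a$-regular graph, at most a fraction $\frac1{a-1}$ of the vertices keep their full degree; see [1,3] for this problem. The same degree count produces the term $\frac1{a-1}$ in our lower bound. Spanning trees need not attain this fraction. Our trees may contain several copies of a literal, and we use this freedom to obtain a matching upper bound.

**Lower Bound Methods.** We use two classical ideas: counting short descriptions, as in Shannon's bound for circuits [10], and using graphs of large girth [7] because they look locally like trees. We prove the versions that we need.

## 3 Problem Statement

### 3.1 Preliminaries

A *literal* $P(x_1,\dots,x_k)$ consists of a predicate variable and $k\ge1$ term variables, not necessarily distinct. From now on, *variable* means term variable. A *clause* $C$ has one head literal and a non-empty finite body $b(C)$. As in [11, Sect. 5], the predicate variables of a clause are pairwise distinct, so any two literals of equal arity unify. Clauses are taken up to renaming and reordering of the body. A *theory* is a set of clauses.

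The *incidence graph* $G_C$ is the bipartite graph joining each literal of $C$ to its variables. The clause is *connected* if $G_C$ is. A variable is *pending* if it occurs in exactly one literal. A connected clause without pending variables is *2-connected*. We write $\mathcal H^c_{a,b}$ and $\mathcal H^{2c}_{a,b}$ for the connected and the 2-connected clauses of arity at most $a$ and body size at most $b$. Throughout, $a\ge2$ is fixed. The *cycle rank* of a multigraph is its number of edges, minus its number of vertices, plus its number of components.

We use the two rules of standard resolution [9], with most general unifiers.

- *Resolution* takes two clauses with disjoint variables, unifies a body literal of the first with the head of the second, and replaces that literal by the body of the second. The two unified literals are the *pivots*.
- *Factoring* unifies two body literals of a clause and deletes one of them.

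A *derivation* from $T$ is a tree of inferences whose leaves belong to $T$. A clause that is used twice is therefore derived twice. Intermediate clauses are unrestricted. An *SLD-derivation* contains no factoring. It can always be rearranged so that each step resolves a body literal of the current clause with a clause of $T$. A *deferred* derivation is an SLD-derivation followed by a sequence of factorings.

### 3.2 Factoring Cost

**Definition 1 (Factoring Cost).** The cost $f_T(C)$ is the least number of factorings in a derivation of $C$ from $T$. The deferred cost $d_T(C)$ is the least number in a deferred derivation. A cost is infinite if there is no such derivation.

Clearly $f_T(C)\le d_T(C)$.

**Definition 2 (Rate).** Let $\mathcal F$ be a fragment and $c$ a cost. Let $c_T(n)$ be the maximum of $c_T(C)$ over the clauses $C\in\mathcal F$ of body size $n$. The fragment has *rate* $\kappa$ for $c$ if $c_T(n)\le(\kappa+o(1))n$ for some finite $T\subseteq\mathcal F$, and $c_T(n)\ge(\kappa-o(1))n$ for every finite $T\subseteq\mathcal F$.

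### 3.3 Basic Derivations

**Proposition 3 (Pending Variables).** Each pending variable of a resolvent is the image of a pending variable of a premise.

*Proof.* Variables outside the pivots are unaffected. Any other variable of the resolvent is the image of a variable of each pivot. If neither of these two is pending, the image occurs in a remaining literal of each premise. ∎

A *handle* on $x$ is a monadic body literal with argument $x$. Our derivations use handles to mark the places where a clause can still grow.

**Proposition 4 (Building Blocks).** Let $\bar x=(x_1,\dots,x_k)$ be distinct variables, with $1\le j\le k\le a$. The following clauses are SLD-derivable from $\mathcal H^{2c}_{a,2}$:

$$
\begin{aligned}
B_1:&\quad P(\bar x)\leftarrow Q_1(x_1),\dots,Q_k(x_k)\\
B_2:&\quad P(\bar x)\leftarrow P'(\bar x),Q(x_j)\\
B_3:&\quad Q(x_j)\leftarrow P(\bar x),P'(\bar x)\\
B_4:&\quad Q(x_j)\leftarrow P(\bar x),\ (Q_l(x_l))_{l\ne j}.
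\end{aligned}
$$

*Proof.* The clauses $B_2$ and $B_3$ belong to $\mathcal H^{2c}_{a,2}$, as do $B_1$ and $B_4$ when $k=1$. For $k>1$, we obtain $B_1$ by induction from $P(\bar x)\leftarrow Q_1(x_1),R(x_2,\dots,x_k)$. We obtain $B_4$ by resolving $Q(x_j)\leftarrow P(\bar x),R((x_l)_{l\ne j})$ with $B_1$. ∎

Thus $B_2$ adds a handle on any variable of a body literal, while $B_3$ and $B_4$ expand a handle.

In upper bounds we may assume that no literal of the target $C$ repeats a variable. Otherwise, we delete the repetitions and restore them with 2-connected clauses of body size one, such as $P(x,x,y)\leftarrow P'(x,y)$ for the head and $P(x,y)\leftarrow P'(x,x,y)$ for the body. In a deferred derivation we do this just before factoring, giving each literal the pattern of the literal of $C$ that it will become.

We list the literals of a connected target as $L_0,L_1,\dots,L_n$, where $L_0$ is the head and every other literal shares a variable with an earlier one. A variable of $L_i$ is *old* if it occurs in an earlier literal and *new* otherwise. It is *last* if it occurs in no later literal. In a 2-connected clause every last variable is old.

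## 4 The Fragment $\mathcal H^c_{a,\infty}$ has Rate $a-1$

For the upper bound we unfold the target into a tree. For the lower bound we encode derivations as graphs and count them.

### 4.1 Unfoldings

**Definition 5 (Unfolding).** Let $C$ be connected. Take one copy of $L_0$, the *root*, and one copy $(i,x)$ of $L_i$ for each $i\ge1$ and each old variable $x$ of $L_i$. For each $(i,x)$ choose a *parent*, which is a copy of some $L_j$ that contains $x$ and has $j<i$. The copy $(i,x)$ shares with its parent the variable standing for $x$, and its other variables are fresh. The resulting clause $U$, whose head is the root, is an *unfolding* of $C$.

A copy is *full* if none of its variables is pending in $U$. The clause $U^+$ is obtained by duplicating each body literal of $U$ that is not full, with the same arguments.

For example, $P_0(x,y)\leftarrow P_1(x,z),P_2(y,z)$ unfolds to

$$P_0(x,y)\leftarrow P_1(x,z),P_2(y,z'),P_2'(y',z),$$

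in which only the first two literals are full.

**Proposition 6 (Unfoldings).** Let $U$ be an unfolding of $C\in\mathcal H^c_{a,\infty}$.

1. Factoring together the copies of each literal turns $U$ into $C$.
2. $U$ is SLD-derivable from $\mathcal H^c_{a,2}$.
3. If the root is full, then $U^+$ is SLD-derivable from $\mathcal H^{2c}_{a,2}$.

*Proof.* (1) The factorings only identify variables that stand for the same variable of $C$. Conversely, by induction on $i$, they identify all variables standing for $x$ in copies of $L_0,\dots,L_i$. Indeed, the copies of $L_i$ are unified with each other, and if $x$ is old in $L_i$ then $(i,x)$ shares its variable for $x$ with an earlier copy.

(3) We build the tree from the root. A copy whose parent has been built is represented by a handle on the variable they share. Start with $B_1$. Expand the handle of a full copy by $B_4$ and that of any other copy by $B_3$. Fullness ensures that each handle created by $B_1$ or $B_4$ corresponds to a child. The handles for all remaining children are added by $B_2$.

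(2) Let $\bar y$ list the variables that the root shares with its children. Start with $P(\bar x)\leftarrow R(\bar y)$ and resolve with $B_1$. Continue as in (3), using the connected clause $Q(x_j)\leftarrow P(\bar x)$ in place of $B_3$ and $B_4$. ∎

### 4.2 Network Encoding

**Definition 7 (Network).** A *$K$-network* is a finite multigraph, possibly with loops. Each node has its own set of at most $K$ variables, a set of equations between them, and at most $K$ *marked* literals over them, each of arity at most $K$. Each edge carries a set of equations between variables of its endpoints. One marked literal is designated as the head. The *value* of the network is the clause formed by the marked literals after identifying variables according to all the equations.

**Proposition 8 (Counting Networks).** Fix $K$ and $c\ge0$. At most $2^{O(n)}n^{cn}$ clauses of body size $n$ are values of connected $K$-networks of cycle rank at most $cn$.

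*Proof.* A loop can be removed by moving its equations to its node. A node of degree one or two without marked literals can also be removed. We keep the equations that it and its edges imply between the variables of its neighbours, and place them on the neighbour or on a new edge. These operations preserve the value and connectedness, and do not increase the cycle rank $\beta$.

When no operation applies, all but at most $n+1$ nodes have degree at least three. Since $\sum_u(\deg u-2)=2\beta-2$, there are $O(n)$ nodes. Up to renaming, the data on a node or edge range over a finite set. Hence there are $2^{O(n)}$ choices for a spanning tree with its data. The other $\beta\le cn$ edges form a multiset drawn from $O(n^2)$ possibilities. The number of such multisets is at most $O(n^2)^\beta/\beta!\le2^{O(n)}n^\beta$, because $n^\beta/\beta!\le e^n$. ∎

**Proposition 9 (General Lower Bound).** Let $T$ be any finite theory and $0<\varepsilon<1$. For all large $n$, some $C\in\mathcal H^{2c}_{a,\infty}$ of body size $n$ has $f_T(C)>(a-1-\varepsilon)n$.

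*Proof.* Represent a clause of $T$ by a single node with all its literals marked. For a resolution, join the networks of the premises by an edge equating the arguments of the pivots, and unmark both pivots. For a factoring, add an edge equating the arguments of the two literals, and unmark one. A derivation with $f$ factorings thus gives a connected $K$-network of cycle rank $f$, where $K$ depends only on $T$.

Now let $v=\lfloor n/\ln n\rfloor$. Take a monadic head on $x_1$, dyadic literals on $(x_i,x_{i+1})$ for $1\le i<v$, and a monadic literal on $x_v$. Add $n-v$ literals on arbitrary $a$-tuples of these variables. All the resulting clauses are 2-connected and have body size $n$. Their number is at least

$$\frac{v^{a(n-v)}}{v!\,n!}=n^{(a-1-o(1))n}.$$

For large $n$ this exceeds the bound of Prop. 8 with $c=a-1-\varepsilon$. ∎

**Theorem 10 (Rate of $\mathcal H^c_{a,\infty}$).** For $T=\mathcal H^c_{a,2}$, every $C\in\mathcal H^c_{a,\infty}$ of body size $n$ has $d_T(C)\le(a-1)n$. The fragment has rate $a-1$ for both $f$ and $d$.

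*Proof.* An unfolding has at most $an$ body literals, and each factoring removes one. The upper bound follows from Prop. 6 and the lower bound from Prop. 9. ∎

## 5 Unrestricted Factoring in $\mathcal H^{2c}_{a,\infty}$

An unfolding usually has pending variables. By Prop. 3, it is then not SLD-derivable from 2-connected clauses. This has no asymptotic cost if handles may be factored before they are expanded.

**Theorem 11 (Rate of $\mathcal H^{2c}_{a,\infty}$).** For $T=\mathcal H^{2c}_{a,2}$, every $C\in\mathcal H^{2c}_{a,\infty}$ of body size $n$ has $f_T(C)\le(a-1)n+a$. The fragment has rate $a-1$ for $f$.

*Proof.* Let $C_i$ consist of $L_0,\dots,L_i$ and one handle on each of their variables that also occurs after $L_i$. Then $C_0$ is $B_1$ and $C_n=C$. Suppose that $L_i$ has $\lambda_i$ last variables and $\mu_i$ other old variables, which we call *middle*. We derive $C_i$ from $C_{i-1}$ as follows.

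- If $\lambda_i=0$, choose a middle variable $x$. Expand its handle by $B_4$ into a copy of $L_i$, and restore a handle on $x$ by $B_2$. For every other middle variable, factor its handle with the corresponding handle of the copy. This takes $\mu_i-1$ factorings.
- If $\lambda_i>0$, choose a last variable $x$. Expand its handle by $B_3$ and factor the two literals into one copy of $L_i$. Use $B_2$ to add handles at the new and middle positions of this copy, and factor those at middle positions with the existing handles. For every other last variable $y$, expand the handle of $y$ by $B_3$, with $y$ in its position in $L_i$, and factor both new literals with the copy. This takes $1+\mu_i+2(\lambda_i-1)$ factorings.

In both cases the cost is $\mu_i+2\lambda_i-1$. A variable that occurs in $k$ literals is middle $k-2$ times and last once, so it contributes $k$ to $\sum_i(\mu_i+2\lambda_i)$. The total cost is therefore at most $a(n+1)-n$. The lower bound is Prop. 9. ∎

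## 6 Deferred Factoring in $\mathcal H^{2c}_{a,\infty}$

We now forbid early factoring. Put

$$\gamma=2-\frac1{a-1},\qquad \kappa_a=a\gamma-1=2(a-1)-\frac1{a-1}.$$

The constant has a simple interpretation. In the worst case a tree needs about $an$ copies of literals in order to factor onto the target. Only a fraction $\frac1{a-1}$ of them can be full, and the others must be duplicated.

### 6.1 Upper Bound

**Proposition 12 (Many Full Copies).** Let $C\in\mathcal H^{2c}_{a,\infty}$ have body size $n$ and no variable repeated within a literal. Then $C$ has an unfolding $U$ with full root such that $|b(U^+)|\le a\gamma n+2a$.

*Proof.* For $i\ge1$, let $L_i$ have $o_i$ old and $\nu_i$ new variables, and put $\delta_i=a-o_i\ge\nu_i$. Let $E=\sum o_i$ be the body size of an unfolding, and let $\Delta=\sum\delta_i$. Then $E+\Delta=an$, and $C$ has at most $\Delta+a$ variables.

We choose parents while processing $L_n,\dots,L_1$ in this order. The *pool* of $x$ holds the copies $(j,x)$ of processed literals that have no parent yet. We maintain the following invariant: the pool of $x$ has between $1$ and $a-1$ elements if $x$ occurs in both a processed and an unprocessed literal, and is empty otherwise. When we reach $L_i$, its variables with empty pools are therefore exactly its last variables.

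To *fill* $(i,x)$ is to take one element out of the pool of each other variable of $L_i$ and make $(i,x)$ its parent. A filled copy is full. To *discard* an element is to take it out of its pool and give it an arbitrary copy of $L_i$ as parent.

We process $L_i$ in three steps. First we fill copies according to the cases below. Then we add each $(i,x)$ to the pool of $x$. Finally we discard everything in the pools of the new variables of $L_i$, and one previously present element from each pool that has reached size $a$.

1. *There are at least two last variables.* We fill nothing. The pools of the last variables end with one element each. The number of discards is at most
$$(o_i-2)+(a-1)\nu_i\le(a-2)+(a-2)\nu_i.$$
2. *There is exactly one last variable, or there is none and $\delta_i\ge1$.* We fill $(i,x)$, where $x$ is the last variable if there is one and any old variable otherwise. The pools of the other old variables keep their sizes. The pool of $x$ can reach size $a$ only if $x$ is not last, in which case $\delta_i\ge1$. There are at most $\delta_i+(a-2)\nu_i$ discards.
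3. *There is no last variable and $\delta_i=0$.* Then $L_i$ has $a$ old variables, all with non-empty pools. If at least three of these pools have size one, we fill $(i,x)$ for one such variable $x$. Its pool grows to size $2\le a-1$ and the others keep their sizes. Otherwise we choose $x\ne y$ such that all the other pools have size at least two, and fill both $(i,x)$ and $(i,y)$. The pools of $x$ and $y$ keep their sizes and the others shrink by one. There are no discards.

Each case preserves the invariant. At the end, the at most $a(a-1)$ remaining elements receive the root as parent, and we count them as discarded. Every head variable has a non-empty pool at this point, so the root is full.

Each variable is last only once, so Case 1 occurs at most $(\Delta+a)/2$ times. The total number $W$ of discards satisfies

$$W\le\Delta+(a-2)\Delta+(a-2)\frac{\Delta+a}2+a(a-1)\le(2a-3)\Delta+2a(a-1).$$

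The other $E-W$ copies received their parents in fillings, and one filling takes at most $a-1$ of them. Hence at least $(E-W)/(a-1)$ body literals are full, and

$$|b(U^+)|\le2E-\frac{E-W}{a-1}\le\gamma(E+\Delta)+2a=a\gamma n+2a.\qquad∎$$

### 6.2 Lower Bound

A finite theory can derive clauses that are not duplicated trees. We show that this gives no asymptotic advantage when the target has few variables and no short cycles.

**Proposition 13 (Targets without Short Cycles).** Let $0<\eta\le\frac12$ and $g\in\mathbb N$. For all large $n$ there is a 2-connected clause $C$ of body size $n$ such that every literal has exactly $a$ arguments, all distinct, $C$ has at most $\eta n$ variables, and $G_C$ has no cycle of length at most $g$.

*Proof.* Choose $v$ with $\eta n/2\le v\le\eta n$ such that $a-1$ divides $v-1$. Cover $v$ variables by a chain of $(v-1)/(a-1)$ literals, in which consecutive literals share one variable. Its incidence graph is a tree.

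We add literals one at a time until there are $n+1$. Call a variable *available* if it has fewer than $\lceil8a/\eta\rceil$ occurrences. Before each addition at most $\eta n/8\le v/4$ variables are unavailable. We only use available variables, so the degrees, and hence the sizes of balls of radius $g$, are bounded independently of $n$. For large $n$ we can therefore choose $a$ available variables at pairwise distance greater than $g$, beginning with a pending variable if there is one. A literal on these variables creates no cycle of length at most $g$.

There are at least $v$ additions, so no pending variable remains. Any literal can be the head. ∎

A *homomorphism* between sets of literals maps variables to variables and literals to literals, preserving arities and argument positions.

**Proposition 14 (Flattening).** For every finite theory $T$ and every $\eta>0$ there is a $g$ with the following property. Let $D$ be SLD-derivable from $T$, with body size $N$. Let $\varphi:D\to C$ be a homomorphism, where $G_C$ has no cycle of length at most $g$. Then $\varphi$ is a composition of homomorphisms $D\to H\to C$, where the first is surjective and $G_H$ has cycle rank at most $\eta N$.

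*Proof.* Let $r$ bound the arities and body sizes in $T$. Put $k=\lceil r/\eta\rceil$ and $g=2(rk+1)$.

Arrange the instances of clauses of $T$ used in the derivation as a rooted tree, with one edge for each resolution. Each literal of $D$ belongs to one node. Working upwards, cut the edge above a node whenever that node and the part still attached below it hold at least $k$ body literals of $D$. There are at most $N/k$ cuts, and each resulting piece holds at most $rk+1$ literals of $D$.

Since the unifiers are most general, the nodes containing a given variable are connected through edges whose pivots contain it. A variable that occurs in $j$ pieces thus occurs in the pivots of at least $j-1$ cut edges. Give each piece its own copy of each of its variables. Then $D$ is recovered by at most $rN/k\le\eta N$ identifications of two variables.

Consider a component of the incidence graph of the literals of $D$ in one piece. Its image in $G_C$ is connected and has at most $rk+1$ literals, so it is a tree. Take disjoint copies of these image trees, one for each component, and perform on them the identifications above. Let $H$ be the result. Identified variables have the same image in $C$, so both homomorphisms are well defined. Each identification increases the cycle rank by at most one. ∎

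**Proposition 15 (Length before Factoring).** Let $T$ be a finite theory without pending variables, and let $0<\eta\le\frac12$. Take $g$ from Prop. 14 and $C$ from Prop. 13. Let $D$ be SLD-derivable from $T$, with body size $N$.

1. If factorings followed by a substitution of variables turn $D$ into $C$, then $(1+2\eta)N+1\ge\gamma n$.
2. If factorings alone turn $D$ into $C$, then $(1+4\eta)N+1\ge\gamma(a-\eta)n$.

*Proof.* In both cases there is a surjective homomorphism $D\to C$. Let $H$ be given by Prop. 14, with $E$ literals, $V$ variables, $c$ components and cycle rank $\beta\le\eta N$. Every literal of $H$ has $a$ distinct variables, so

$$V=(a-1)E+c-\beta.$$

Let $H$ have $p$ pending variables, lying in $t$ literals. Counting occurrences gives $aE\ge2V-p$. A literal with $a$ pending variables is a whole component, so $p\le(a-1)t+c$. Together these give

$$(a-1)t\ge2V-aE-c\ge(a-2)E-2\beta.$$

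Each of these $t$ literals has at least two preimages in $D$. To see this, let $y$ be pending in the literal $L$ of $H$. Take a preimage of $L$ and its variable $u$ that is mapped to $y$. By Prop. 3, $u$ occurs in a second literal of $D$. The image of that literal contains $y$, so it is $L$. Therefore

$$N+1\ge E+t\ge\gamma E-2\beta.\tag{$*$}$$

Since $H\to C$ is surjective, $E\ge n+1$, and (1) follows.

In case (2), any two variables of $D$ with the same image in $C$ are linked by a chain of equations, each between corresponding arguments of two literals with the same image. Mapping these chains to $H$ shows that the same holds there. Hence merging the literals of $H$ that have equal images leaves exactly as many variables as in $C$. This takes $E-(n+1)$ merges, and each removes at most $a$ variables. Thus $V-\eta n\le a(E-n-1)$. Substituting for $V$ gives $E\ge(a-\eta)n-\beta$. Now (2) follows from $(*)$ and $\gamma\le2$. ∎

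**Theorem 16 (Deferred Rate of $\mathcal H^{2c}_{a,\infty}$).** The fragment $\mathcal H^{2c}_{a,\infty}$ has rate $\kappa_a=2(a-1)-\frac1{a-1}$ for $d$. More precisely:

1. For $T=\mathcal H^{2c}_{a,2}$, every $C\in\mathcal H^{2c}_{a,\infty}$ of body size $n$ has $d_T(C)\le\kappa_an+2a$.
2. For every finite theory $T$ without pending variables, every $\varepsilon>0$ and all large $n$, some $C\in\mathcal H^{2c}_{a,\infty}$ of body size $n$ has $d_T(C)\ge(\kappa_a-\varepsilon)n$.

*Proof.* A deferred derivation whose SLD part ends with $N$ body literals has $N-n$ factorings. For (1), take the unfolding of Prop. 12. By Prop. 6 we can derive $U^+$, and it factors to $U$ and then to $C$. For (2), apply Prop. 15(2) with $\eta$ small enough. ∎

## 7 Extension to Derivations modulo Variable Unification

In [11] a clause counts as derived as soon as it follows from a derived clause by unifying variables. Accordingly, let $f^u_T(C)$ and $d^u_T(C)$ be the minima of $f_T(D)$ and $d_T(D)$ over all $D$ such that $D\sigma=C$ for some substitution $\sigma$ of term variables. The substitution deletes no literal. Allowing substitutions earlier changes nothing, because an inference on instances yields an instance of the same inference on the original clauses.

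Under this convention the connected fragment needs no factoring [11]. The 2-connected fragment behaves differently, because factoring is the only rule that creates pending variables.

**Proposition 17 (Dyadic Upper Bound).** For $T=\mathcal H^{2c}_{2,2}$, every $C\in\mathcal H^{2c}_{2,\infty}$ of body size $n$ has $d^u_T(C)\le(n+1)/3$.

*Proof.* Split every variable into variables with two or three occurrences. View the result as a multigraph whose vertices are the variables and whose edges are the dyadic literals. A component with $e$ edges and $v$ vertices has $2e\le3v$, so $e-v\le e/3$.

While some component has $e>v$, it contains a cycle through a vertex $x$ of degree three. Choose an edge of this cycle at $x$ that is not the head, and replace $x$ in it by a fresh variable. The component stays connected, $e-v$ drops by one, and one pending variable appears. After at most $(n+1)/3$ such steps, every component has at most one cycle.

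While there are several components, identify two variables in different components that stand for the same variable of $C$. This is possible because $C$ is connected. We obtain a clause $D$ that has $C$ as an instance, and in whose multigraph every block is a bridge or a cycle. Every pending variable lies in a body literal that is a bridge. Duplicate these literals, turning them into cycles of length two. The resulting clause $D^+$ is 2-connected, and at most $(n+1)/3$ factorings turn it into $D$.

It remains to derive $D^+$ by SLD-resolution. Start with $B_1$ if the head is monadic or a bridge, and with $P(x,y)\leftarrow P'(x,y)$ if it lies on a cycle. Grow each further block from a handle on the variable from which it hangs, using $B_4$ for a bridge and $B_3$ for a cycle. Lengthen cycles with $P(x,y)\leftarrow P'(x,z),P''(z,y)$ and reverse arguments with $P(x,y)\leftarrow P'(y,x)$. Monadic body literals are handles that are never expanded. Since $D^+$ has no pending variables, every handle created by $B_1$ or $B_4$ is needed. Any further handles are added by $B_2$. ∎

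For the lower bound we refine the network encoding. A dyadic factoring that creates pending variables can be encoded without creating a cycle.

**Proposition 18 (Dyadic Networks).** For every finite $T\subseteq\mathcal H^{2c}_{2,\infty}$ there is a $K$ with the following property. If $C$ is connected, each variable occurs in at most three literals of $C$, and $f^u_T(C)\le f$, then $C$ is the value of a connected $K$-network of cycle rank at most $f$.

*Proof.* We allow disconnected networks during the construction. For a component, let $\beta$ be its cycle rank and $p$ the number of pending variables that it contributes to the value. Its *weight* is $\beta+p$ if it contains the head, and $\beta+\max(p,2)-1$ otherwise. We claim that a clause derived with $f$ factorings is the value of a network of total weight at most $f$.

A clause of $T$ is a single node of weight zero. A resolution is encoded as in Prop. 9. It joins the head component of the second premise to a component of the first. The cycle ranks add, and by Prop. 3 the number of pending variables does not increase. Hence the total weight does not increase.

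Now suppose that $A$ and $A'$ are factored into $B$. If the number of pending variables does not increase, add an edge as in Prop. 9. Whether this edge lies in one component or joins two, the total weight grows by at most one.

Otherwise $B$ has a pending variable, and some variable $u$ occurs in $A$ and $A'$ and nowhere else. In particular, $A$ and $A'$ lie in the same component. There are two cases.

- *All variables of $B$ are pending.* Then $A$ and $A'$ share no variable with the other literals. Unmark both, and put $B$ on a new isolated node. This node has weight one, and no other weight increases.
- *$B$ has one pending and one non-pending variable.* Since these are distinct, $u$ has the same position in $A$ and $A'$. By symmetry, let their arguments be $(u,y)$ and $(u,y')$. Equate the two arguments of $A$ at its node, do the same for $A'$, and unmark both. On the other marked literals, the only effect is to identify $y$ with $y'$. Attach a new leaf to the node of $A$, carrying $B$ with a fresh first argument and with its second argument equated to $y$. Then $\beta$ is unchanged and $p$ grows by at most one.

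This proves the claim. Apply it to a clause $D$ with $D\sigma=C$ and $f_T(D)\le f$. Weights are non-negative, so we may delete the components without marked literals. Let $k$ components remain, with parameters $\beta_i$ and $p_i$.

Among the variables of $D$ with a given image under $\sigma$, at most one is non-pending. We can therefore impose $\sigma$ by adding at most $\sum p_i$ edges. The resulting network has value $C$, and it is connected because $C$ is. Its cycle rank is at most $\sum\beta_i+\sum p_i-(k-1)$, which is at most the total weight. ∎

**Theorem 19 (Rate of $\mathcal H^{2c}_{2,\infty}$ modulo Unification).** The fragment $\mathcal H^{2c}_{2,\infty}$ has rate $\frac13$ for both $f^u$ and $d^u$.

*Proof.* The upper bound is Prop. 17. For the lower bound, write $n+1=3k+e$ with $0\le e\le2$. Take a cycle of dyadic literals on $x_1,\dots,x_{2k+e}$, with the head on $(x_1,x_2)$. For a permutation $\pi$ of $\{1,\dots,k\}$, add literals on $(x_i,x_{k+\pi(i)})$ for $1\le i\le k$. The clause is 2-connected, has body size $n$, and has at most three occurrences of each variable.

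The clause and its distinguished cycle determine $\pi$, and there are at most $3^{2k+2}$ ways to follow such a cycle from the head. We thus obtain at least $k!/3^{2k+2}=n^{(1/3-o(1))n}$ clauses. By Props. 8 and 18, for any finite $T\subseteq\mathcal H^{2c}_{2,\infty}$, any $\varepsilon>0$ and large $n$, one of them has $f^u_T(C)>(\frac13-\varepsilon)n$. ∎

For higher arities we do not know the exact rate.

**Theorem 20 (Higher Arities modulo Unification).** Let $a\ge3$. For $T=\mathcal H^{2c}_{a,2}$, every $C\in\mathcal H^{2c}_{a,\infty}$ of body size $n$ has $d^u_T(C)\le n+2a$. For every finite theory $T$ without pending variables, some such $C$ has $d^u_T(C)\ge(1-\frac1{a-1}-o(1))n$.

*Proof.* The lower bound follows from Prop. 15(1). For the upper bound, follow Def. 5 but keep only some of the copies. For each head variable $x$, keep one copy $(i,x)$ with the root as parent. Also keep one copy of every other body literal, and choose parents among the kept copies. The resulting tree $U$ has a full root and at most $n+a$ body literals. The proof of Prop. 6(3) still derives $U^+$. Factoring together the copies of each literal takes at most $n+2a$ steps and gives a clause that has $C$ as an instance. ∎

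In particular, for $a\ge3$, no finite set of 2-connected clauses generates $\mathcal H^{2c}_{a,\infty}$ by SLD-resolution, even modulo variable unification and with pivots of higher arity. This settles the SLD case of the question left open in [11, Sect. 7]. Table 1 collects the rates.

**Table 1.** Worst-case number of factorings per body literal, asymptotically. The bottom right entry gives bounds only.

| Fragment | Unrestricted | Deferred | Deferred, modulo unification |
|---|---|---|---|
| $\mathcal H^c_{a,\infty}$, $a\ge2$ | $a-1$ | $a-1$ | $0$ [11] |
| $\mathcal H^{2c}_{2,\infty}$ | $1$ | $1$ | $\frac13$ |
| $\mathcal H^{2c}_{a,\infty}$, $a\ge3$ | $a-1$ | $2(a-1)-\frac1{a-1}$ | between $1-\frac1{a-1}$ and $1$ |

## 8 Conclusion

We have determined how much factoring is needed to generate the connected and 2-connected fragments of each arity $a\geq2$ from finite subsets. Wherever we know the rate, clauses with at most two body literals attain it, so longer templates only affect lower-order terms in the worst case. The timing of factoring does affect the rate: without free unification, deferring it is strictly more expensive for 2-connected clauses from arity three on.

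Three questions remain. The rates modulo variable unification are unknown for $a\ge3$. Our lower bounds do not cover derivations in which a derived clause can be reused at no further cost. Finally, our derivations may pass through clauses longer than the target, so they do not decide whether $\mathcal H^{2c}_{3,\infty}$ is reducible by standard resolution in the stricter sense of [11], where both premises must be shorter than the conclusion.
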